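# Generic Payoffs, Backward Induction and Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that small generic perturbations overturn the competitive outcome of a long finitely repeated game. Each payoff receives a small shock, drawn independently at every history. In any finite game with occasional public messages, backward induction then yields, with high probability, approximately at least a weighted average of the players' best individually rational gains. The outcome is nearly efficient whenever the surplus can be divided freely, so Cournot and Bertrand oligopolists earn nearly the monopoly profit. When firms move in turn, the equilibrium is unique and unbiased actor-critic learners converge to it from every initial condition. In a sequential duopoly on a fine grid no messages are needed, and shocks of size $\gamma$ take effect at a horizon of order $1/\gamma$.

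**JEL classification.** C73, D43, D83.

**Keywords.** Equilibrium Selection, Finitely Repeated Games, Collusion, Multi-Agent Reinforcement Learning, Random Games.

## 1. Introduction

Firms increasingly leave prices and quantities to learning algorithms. Field evidence (Assad et al. (2024)) and simulations (Calvano et al. (2020), Klein (2021)) suggest that margins rise when they do. Does such collusion need favorable circumstances, or is it what one should expect?

Possnig (2022) treats this as a question of equilibrium selection. He ties the limits of actor-critic learning to the stability of a state-dependent best-response dynamic, and finds a state variable under which the stage-game Nash equilibrium cannot be learned. He remarks that he knows of no other selection criterion that excludes this equilibrium. His collusive outcome, however, relies on a constructed state variable and demand function. It is only shown to be reached with positive probability, and it need not be close to monopoly. When the state is simply the last price, memory has no effect on the stability of stage-game Nash.

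I study a setting that looks entirely safe from this viewpoint. Trade is divided into seasons of $H$ periods, and the state is the history of the current season. Incentives unravel from the last period. If the stage game has a unique equilibrium, it is played throughout.

This conclusion depends on payoffs being *exactly* the same after every history. Suppose that each firm's payoff is shifted by a small amount at each history, and that the shifts are drawn independently, once and for all. Nothing about them favors cooperation. I show that when $H$ is large, most games obtained in this way have a cooperative solution.

The main result, Theorem 1, covers every finite stage game and any number of firms. Measure each firm's gain over its security level as a fraction of the largest gain that leaves its rivals their security levels. With high probability these fractions sum to at least one, up to a small error. In homogeneous-good oligopoly, and in any game with side payments, this means approximate efficiency. In every game, if average payoffs converge as $H$ grows, the limit is approximately weakly Pareto efficient. The theorem assumes that a firm can occasionally send a public message, which has no agreed meaning.

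Theorem 2 dispenses with messages for a duopoly that moves in turn on a fine grid. It allows shocks that are uniformly bounded by $\gamma$, and it identifies the critical scale. Play is competitive when $\gamma H$ is small and cooperative when $\gamma H$ is large.

The intuition is as follows. Shocks make a few continuation games better than the typical one for all firms, and firms will give up a current gain to steer play there. Sometimes the actions that lead there happen to be cooperative. The history one period earlier then has an even larger advantage, since the gain from cooperation is added to the initial luck. Every history has several successors, so the chance of having such a successor grows geometrically as one moves back in time. This growth continues as long as typical play is inefficient. A probability cannot grow geometrically forever, so typical play must improve.

### Relation to the Literature

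This paper relates to work on algorithmic collusion, on perturbations of repeated games, and on random games.

Firstly, Askenazi-Golan et al. (2024) prove a folk theorem for reinforcement learners that start near the target equilibrium. Liu, Xu, and Zhao (2026) give conditions under which Q-learners with one period of memory cooperate with positive long-run frequency. Wang and Wu (2026) obtain near-monopoly profits as the stochastically stable outcome of a rule under which players with low values experiment more. These papers study infinite-horizon games and locate the source of collusion in the learning process. Here the unperturbed game may have no cooperative equilibrium, and the learners simply solve the game they face.

Secondly, suitably chosen perturbations are known to *permit* cooperation over a finite horizon (Radner (1980), Kreps et al. (1982)). Different perturbations permit different outcomes (Fudenberg and Maskin (1986)), so these results do not select. Efficiency is selected in common-interest games by Aumann and Sorin (1989), and in asynchronous pure coordination games by Lagunoff and Matsui (1997). Norman (2018) shows that inefficient stage Nash play is not strategically stable for two patient players with an infinite horizon. In Jehiel (2001), limited foresight with random assessments of the distant future can rule out permanent defection. To my knowledge, it has not been shown before that independent payoff shocks select cooperation in general games of conflicting interest.

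Thirdly, the closest work in method is Arieli and Babichenko (2016). They consider two players alternating on a binary tree, with terminal payoffs drawn i.i.d. from a fixed set, and show that the equilibrium payoff approaches the Pareto frontier. I borrow two of their ideas: suitable payoff quantiles cannot fall, and the probability of a payoff above these quantiles grows geometrically. In their model, payoffs are pure noise and actions have no systematic cost. Here the noise is a small part of the payoff, and it has to overcome the incentive to defect in every period. I also adapt the tightness argument of Dekking and Host (1991) and the sprinkling technique of percolation theory (see Grimmett (1999)).

Section 2 defines the game and Section 3 the algorithms. Section 4 states the main results, Section 5 applies them to oligopoly, and Section 6 concludes. Full proofs are in Appendix A.

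## 2. The Repeated Game

There are $n\ge2$ firms. Firm $i$ has a finite action set $A_i$ with at least two elements, and $A=\times_iA_i$. Stage payoffs are $u:A\to[0,1]^n$. Within a period, firms move either simultaneously or in turn, and all past moves are observed. Inequalities between vectors hold coordinatewise. Adding a number to a vector adds it to every coordinate.

A season lasts $H$ periods, without discounting. I number periods backward, so period $1$ is the last.

**Definition 1 (Calendar).** Fix an integer $K$ and $\beta\in[0,1]$. Independently for each $t$, each firm is the sole *speaker* of period $t$ with probability $\beta/n$, and with probability $1-\beta$ nobody is. After the actions of the period, the speaker publicly picks one of $K$ messages.

Messages do not enter $u$. An *outcome* of a period is an action profile together with the message, if there is one. A *history* is a sequence of outcomes within a season.

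**Definition 2 (Shocks).** Fix a distribution $\nu$ on $\mathbb R$ and $\gamma>0$. For each nonempty history $h$ and each firm $i$, draw $\xi^i(h)$ independently from $\nu$. In the period that completes $h$ with profile $a$, payoffs are $u(a)+\gamma\xi(h)$.

The calendar and the shocks are drawn once and are part of the game, which is the same in every season. Probabilities in Sections 4 and 5 refer to this draw.

Let $\mathcal F$ be the convex hull of $u(A)$, and define

$$d^i=\max_{a_i}\min_{a_{-i}}u^i(a),\qquad g^i=\max\{v^i-d^i: v\in\mathcal F,\ v\ge d\}.$$

Thus $d^i$ is firm $i$'s security level and $g^i$ its largest individually rational gain. The benchmark for cooperation is

$$\mathcal D=\Big\{(d^i+\mu^ig^i)_{i\le n}:\ \mu\ge0,\ \textstyle\sum_i\mu^i=1\Big\}.$$

## 3. Multi-Agent Reinforcement Learning

Suppose first that firms move in turn. A state $s$ is then a decision node of the season. I use the actor-critic Q-learning (ACQ) rule of Possnig (2022), written for finite actions and finite seasons.

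**Definition 3 (ACQ).** The mover at $s$ keeps a vector $\rho_k(s)$ and plays its Euclidean projection onto the simplex of mixed actions. It updates by

$$\rho_{k+1}(s)=\rho_k(s)+\alpha_k\big[\mathbf e_{b_k}-\rho_k(s)+\zeta_{k+1}\big],\qquad b_k\in\arg\max_bQ_k(s,b).$$

Here $\mathbf e_b$ is a unit vector and $\zeta_k$ is a martingale difference with bounded variance. The stepsizes are positive, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. The critic is asymptotically exact: $Q_k-Q_k^*\to0$ almost surely, where $Q_k^*(s,b)$ is the mover's payoff from choosing $b$ and then best responding to its rivals' current policies for the rest of the season.

**Proposition 1.** *Let firms move in turn and let $\nu$ be nonatomic. Almost surely the game has a unique subgame-perfect equilibrium, and ACQ policies converge to it from every initial condition.*

With simultaneous moves, one must say how firms resolve each period given the continuation values. I need only two properties.

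**Definition 4.** A *rule* is a measurable map $\Phi$ from payoff arrays $Y=(Y_a)_{a\in A}$, with $Y_a\in\mathbb R^n$, to distributions on $A$. Its value is $\phi(Y)=\sum_a\Phi(Y)(a)Y_a$. The rule is *admissible* if the following hold for some $\kappa\ge0$.

- *Security:* $\phi^i(Y)\ge\max_{a_i}\min_{a_{-i}}Y^i_a$ for every $i$.
- *Unanimity:* if $x\le Y_b\le x'$ for all $b\ne a$, and $Y_a$ exceeds $x'+\kappa(x'-x)$ in every coordinate, then $\Phi(Y)(a)=1$.

**Proposition 2.** *The following rules are admissible.*

1. *With moves in turn, backward induction.*
2. *With simultaneous moves, any measurable choice of a Nash equilibrium that is not Pareto dominated by another Nash equilibrium.*
3. *With simultaneous moves, any measurable choice of a limit point of time-averaged play, when firms start from uniform policies and follow continuous-time exponential weights (the replicator dynamic).*

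A rule solves the season backward. Set $V(h)=0$ at its end. At an earlier history $h$, the *worth* of an outcome $o$ with profile $a$ is $u(a)+\gamma\xi(ho)+V(ho)$. Let $Y_a$ be this worth, evaluated at the speaker's best message if there is a speaker (the first such message, in a tie). Firms play $\Phi(Y)$, and $V(h)=\phi(Y)$.

Rules 1 and 2 produce subgame-perfect equilibria. Rule 3 describes independent learners that are trained on the last period first and then work backward.

Write $V_H$ for the value at the start of the season. Write $U_H$ for the expected per-period average of $u$ under the resulting play. It excludes the shocks, so any gain in $U_H$ comes from the actions taken.

## 4. Limiting Behavior

**Assumption 1.** The support of $\nu$ is unbounded above, and $\mathbb Ee^{\lambda|\xi|}<\infty$ for some $\lambda>0$.

Normal, logistic and extreme-value shocks qualify. With high probability, the average shock along *every* path of a long season is then of order $\gamma$ at most.

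**Theorem 1.** *Let Assumption 1 hold. For every $\varepsilon>0$ and all large $K$ there is $\gamma_0>0$ such that the following hold for every $\gamma\in(0,\gamma_0]$, every $\beta\in(0,1/K]$ and every admissible rule.*

1. *For all large $H$, with probability at least $1-\varepsilon$, there is $v\in\mathcal D$ with $U_H\ge v-\varepsilon$.*
2. *If $V_H/H$ converges in probability to a vector $v$, then no $z\in\mathcal F$ satisfies $z\ge v+\varepsilon$.*

The bounds on $K$ and $\gamma$ do not depend on the payoff function $u$. Shocks may be arbitrarily small and messages arbitrarily rare.

**Proof Sketch of Theorem 1.** Continuation values in period $t$ mostly lie between a floor and a ceiling. Security keeps each firm's floor rising at roughly its security level. A speaker chooses among many independent continuations, which lifts its floor to its ceiling. Floors grow at most linearly, so floor and ceiling are close on average.

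Now suppose the floor rises at a Pareto-dominated rate over a long interval. A short run of good shocks puts a continuation above the ceiling, and a better sequence of actions keeps it there. By unanimity it is selected whenever its competitors are typical. Its probability then grows geometrically until it exceeds one, which is impossible.

The second result removes the messages and the unbounded support.

**Theorem 2.** *Let $n=2$ and let $u:[0,1]^2\to[0,1]^2$ be continuous, with $\mathcal D$ defined from this game. Restrict each firm to the uniform grid of $M$ points in $[0,1]$. Firm 1 moves first in each period, and there are no messages. Let $\nu$ be nonatomic and supported in $[-1,1]$.*

1. *For every $\varepsilon\in(0,1/2)$ and all large $M$ there is $C$ with the following property. If $\gamma\le\varepsilon$ and $\gamma H\ge C$, then with probability at least $1-\varepsilon$ the unique subgame-perfect equilibrium has $U_H\ge v-5\varepsilon$ for some $v\in\mathcal D$.*
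2. *Suppose every choice in the backward induction solution of the stage game beats its alternatives by at least $\delta>0$. If $\gamma H<\delta/2$, that solution is played in every period.*

**Proof Sketch of Theorem 2.** A fine grid offers many nearly equivalent versions of each action. A continuation therefore multiplies as soon as it is above the floor, and no ceiling is needed. Bounded shocks can still provide the initial lead, because no path has most of its shocks near the top of the support. Raising a small fraction of them gives a lead of order $\gamma H$.

## 5. Learning to Collude in Cournot and Bertrand Games

Let $\Pi=\max_a\sum_iu^i(a)$. Say that the surplus is *divisible* if $\mathcal F$ contains every $v\ge d$ with $\sum_iv^i=\Pi$. Then $g^i=\Pi-\sum_jd^j$ for each $i$, and every point of $\mathcal D$ has total payoff $\Pi$.

Consider a homogeneous good with a common constant marginal cost. In the Cournot game, let each firm's grid contain zero and the monopoly quantity. In the Bertrand game, let prices be at least cost, and let the grid contain the monopoly price and a higher one.

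In both games, security profits are nonnegative and any firm can be made the monopolist. Taking turns divides the monopoly profit in any proportions. The surplus is therefore divisible, and it remains so after a common rescaling of profits to $[0,1]$.

**Corollary 1.** *In these games, under the conditions of Theorem 1 and for large $H$, industry profit is at least $\Pi-n\varepsilon$ with probability at least $1-\varepsilon$. In a Cournot duopoly with continuous inverse demand, under the conditions of Theorem 2(1), it is at least $\Pi-10\varepsilon$ with that probability. If firms move in turn and $\nu$ is nonatomic, ACQ learners converge to this outcome from every initial condition.*

Now take any finite game, and let each player also choose whether to pay each other player a fixed sum, at least as large as the range of payoffs. Security levels do not change, and averaging over payments makes the surplus divisible.

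**Corollary 2.** *In any finite game with such voluntary payments, under the conditions of Theorem 1 and for large $H$, the total payoff is within $n\varepsilon$ of its maximum with probability at least $1-\varepsilon$.*

Efficiency thus arises with a known final date, with no enforceable contracts and with no private information.

### 5.1. Example: The Prisoner's Dilemma

Each of two players can pay $c>0$ to give the other $b>c$. Without shocks, both always defect in every subgame-perfect equilibrium, with or without messages.

Before rescaling, $d=0$ and $g^i=b-c^2/b$. Each cooperative move adds $b-c$ to the total payoff. By Theorem 1, the share of cooperative moves is with high probability at least $\frac12(1+c/b)$, up to an arbitrarily small error. More than half of all moves are then cooperative.

## 6. Conclusion

Over long horizons, small independent payoff shocks turn backward induction into a force for cooperation. For competition policy, this means that erasing the algorithms' memory at regular intervals does not by itself guarantee competition. In the setting of Theorem 2, the interval must be short relative to $1/\gamma$.

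The results have limits. Monitoring is perfect, the state space grows exponentially with $H$, and I give no bound on the learning time. With simultaneous moves, Theorem 1 covers play generated by admissible rules, not every subgame-perfect equilibrium.

Two questions remain open. One is whether messages can be removed from Theorem 1. The other is whether $V_H/H$ converges under natural rules. By Theorem 1(2), convergence would give approximate weak Pareto efficiency even when the surplus is not divisible.

## References

Arieli, I. and Y. Babichenko (2016). "Random extensive form games". *Journal of Economic Theory* 166. arXiv:1509.02337.

Askenazi-Golan, G., D. Mergoni Cecchelli, E. Plumb, and C. Possnig (2024). "The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem". arXiv:2411.12725.

Assad, S., R. Clark, D. Ershov, and L. Xu (2024). "Algorithmic pricing and competition: Empirical evidence from the German retail gasoline market". *Journal of Political Economy* 132.

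Aumann, R. and S. Sorin (1989). "Cooperation and bounded recall". *Games and Economic Behavior* 1.

Calvano, E., G. Calzolari, V. Denicolò, and S. Pastorello (2020). "Artificial intelligence, algorithmic pricing, and collusion". *American Economic Review* 110.

Dekking, F. M. and B. Host (1991). "Limit distributions for minimal displacement of branching random walks". *Probability Theory and Related Fields* 90.

Fudenberg, D. and E. Maskin (1986). "The folk theorem in repeated games with discounting or with incomplete information". *Econometrica* 54.

Grimmett, G. (1999). *Percolation*. 2nd ed. Springer.

Jehiel, P. (2001). "Limited foresight may force cooperation". *Review of Economic Studies* 68.

Klein, T. (2021). "Autonomous algorithmic collusion: Q-learning under sequential pricing". *RAND Journal of Economics* 52.

Kreps, D., P. Milgrom, J. Roberts, and R. Wilson (1982). "Rational cooperation in the finitely repeated prisoners' dilemma". *Journal of Economic Theory* 27.

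Lagunoff, R. and A. Matsui (1997). "Asynchronous choice in repeated coordination games". *Econometrica* 65.

Liu, H., Z. Xu, and W. Zhao (2026). "Memory-based algorithmic collusion". arXiv:2612.18408.

Norman, T. (2018). "Inefficient stage Nash is not stable". *Journal of Economic Theory* 178.

Possnig, C. (2022). "Reinforcement learning and collusion". Working paper, University of British Columbia.

Radner, R. (1980). "Collusive behavior in noncooperative epsilon-equilibria of oligopolies with long but finite lives". *Journal of Economic Theory* 22.

Wang, H. and M. Wu (2026). "How learning selects equilibria and when it leads to collusion". arXiv:2610.36306.

## Appendix A. Proofs

### A.1. Proofs of Propositions 1 and 2

*Proposition 1.* Distinct terminal histories have independent nonatomic final shocks. Almost surely no firm is indifferent between two of them, so backward induction gives a unique equilibrium.

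Argue by induction from the last decisions. If the policies at all states after $s$ converge to this equilibrium, then $Q_k(s,\cdot)$ converges to the equilibrium action values. These have a unique maximizer $b$, so eventually $b_k=b$. From then on, $y_k=\rho_k(s)-\mathbf e_b$ satisfies

$$y_{k+1}=(1-\alpha_k)y_k+\alpha_k\zeta_{k+1}.$$

The series $\sum\alpha_k\zeta_{k+1}$ converges almost surely and $\sum\alpha_k=\infty$, so $y_k\to0$. ∎

*Proposition 2.* Rules 1 and 2 select Nash equilibria, which gives security. A profile that is strictly best for everyone is the backward induction outcome. With simultaneous moves, it is an equilibrium that Pareto dominates all others. Unanimity therefore holds with $\kappa=0$.

Under rule 3,

$$\tfrac{d}{d\tau}\log\rho^i(b)=Y^i(b,\rho^{-i})-Y^i(\rho).$$

Integrating shows that the average gain from switching to a fixed action $b$ is at most $\tau^{-1}\log|A_i|$, which gives security. For unanimity take $\kappa=|A|$. As long as each firm $j$ puts weight at least $1/|A_j|$ on $a_j$, action $a_i$ earns more than $x'^i$ by a fixed margin, while other actions earn at most $x'^i$. All these weights therefore increase to one. ∎

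### A.2. A Rounding Lemma

**Lemma 1.** *Let $\mathcal A$ be a finite set of profiles, and let $v_1,v_2,\dots$ lie in the convex hull of $u(\mathcal A)$. There are $a_t\in\mathcal A$ with $\sum_{r\le t}u(a_r)\ge\sum_{r\le t}v_r-|\mathcal A|$ for all $t$.*

*Proof.* Write each $v_t$ as a convex combination. The deficit of a profile is its accumulated weight minus the number of times it has been used. At step $t$, add the new weights and use a profile with the largest deficit, which is positive. After each step all deficits exceed $-1$ and sum to zero. The positive deficits therefore sum to at most $|\mathcal A|$. Since $0\le u\le1$, the claim follows. ∎

### A.3. Proof of Theorem 1

I prove the theorem with $5\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/2$. After rescaling $\nu$, assume $m_\nu=\mathbb Ee^{|\xi|}<\infty$.

**Constants.** Let $B=\lceil1/\varepsilon\rceil$. Choose $\eta\in(0,\varepsilon/(2n))$ so that $\sigma=1-2n\eta$ satisfies $\sigma^{2|A|B}\ge2/3$. Put

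$$N=K|A|,\qquad\theta=\eta(2N)^{-2B}.$$

For all large $K$ we have $|A|(1-\eta)^K\le\theta/2$, since $\theta$ decays only polynomially in $K$. Fix such a $K$. Choose $\gamma_0$ so that

$$\mathbb P(\gamma_0|\xi|>\varepsilon)\le\theta/2,\qquad\gamma_0\big(1+\log(Nm_\nu)\big)\le\varepsilon .$$

Below, $C$ denotes constants independent of $t$, $H$ and the calendar.

**Notation.** Condition on the calendar. Period $t$ has $N_t\le N$ outcomes. Let $X_t$ have the law of $V(h)$ with $t$ periods left. Let $W_t=X_{t-1}+\gamma\xi$, where $\xi$ is an independent vector of shocks. The worth of each outcome of period $t$ is $u(a)$ plus an independent copy of $W_t$. The law of $W_t$ depends only on the calendar of periods $1,\dots,t-1$. Define

$$F^i_t(x)=\mathbb P(W^i_t<x),\qquad f_t(x)=\mathbb P(W_t\ge x),$$

$$q^i_t=\sup\{x:F^i_t(x)\le\theta\},\qquad \bar L^i_t=\sup\{x:F^i_t(x)\le1-\eta\},$$

$$L^i_t=\max_{1\le r\le t}\big[q^i_r+(t-r)(d^i-2\varepsilon)\big].$$

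I call $L_t$ the floor and $\bar L_t$ the ceiling. By construction, $L_t-t(d-2\varepsilon)$ is nondecreasing.

There are at most $N^t$ paths of length $t$. The probability that $\sum|\xi^i|>y$ along one of them is at most $(Nm_\nu)^te^{-y}$. Hence

$$\|L_t\|_\infty,\ \|\bar L_t\|_\infty\le Ct,\qquad \mathbb P\big(\|U_H-V_H/H\|_\infty>\varepsilon\big)\le ne^{-H}.\tag{1}$$

**Lemma 2.** *For all $i$ and $t$, $F^i_t(L^i_t)\le\eta$. Consequently $\mathbb P(L_t\le W_t\le\bar L_t)\ge\sigma$.*

*Proof.* Applying security to firm $i$'s maxmin action gives

$$F^i_{t+1}(x+d^i-\varepsilon)\le NF^i_t(x)+\theta/2.\tag{2}$$

By security again, $X^i_t<x$ requires an outcome with $W^i<x$ for each of two different actions of firm $i$. These two events are independent, so

$$F^i_{t+1}(x-\varepsilon)\le\big(NF^i_t(x)\big)^2+\theta/2.\tag{3}$$

By left continuity, $F^i_r(q^i_r)\le\theta$. Starting there, apply (2) for $B-1$ periods, then (3) once, and repeat. During the first $B-1$ steps the bound stays below $(2N)^{B-1}\theta\le\eta$. After the last step it is at most $(2N)^{2B}\theta^2+\theta/2\le\theta$.

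Each use of (3) lowers the threshold by $d^i\le1$ relative to (2), and there are at most $\varepsilon(t-r)$ such uses. This proves the first claim. The second follows because $\mathbb P(W^i_t>\bar L^i_t)\le\eta$. ∎

Let $\Delta_t=\max_i(\bar L^i_t-L^i_t)\ge0$.

**Lemma 3.** *Averaging over calendars, $\mathbb E\sum_{t\le H}\Delta_t\le CH$.*

*Proof.* Suppose $i$ speaks in period $t$. Then $X^i_t<\bar L^i_t$ requires a profile after which all $K$ messages have $W^i<\bar L^i_t$. Thus

$$F^i_{t+1}(\bar L^i_t-\varepsilon)\le|A|(1-\eta)^K+\theta/2\le\theta,$$

and $L^i_{t+1}\ge\bar L^i_t-\varepsilon$. The nondecreasing sequence $L^i_t-t(d^i-2\varepsilon)$ therefore rises by at least $\bar L^i_t-L^i_t-1$ whenever $i$ speaks. That event has probability $\beta/n$ and is independent of $\bar L^i_t-L^i_t$. By (1), the total rise up to period $H+1$ is at most $CH$. Take expectations and sum over $i$. ∎

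Call a calendar *regular for $H$* if both of the following hold:

- $\sum_{t\le H}\Delta_t\le C_1H$;
- for each $t\le H$, the number of periods up to $t$ with a speaker is within $H^{2/3}$ of $\beta t$.

By the Markov and Hoeffding inequalities, $C_1$ can be fixed so that the calendar is regular with probability at least $1-\varepsilon$ for large $H$.

Let $r_t=(\kappa+1)(\Delta_t+2)$. Call a vector $x$ *clear at $t$* if $x\ge L_t+r_t$.

**Lemma 4.** *Let $x$ be clear at $t$, and let $u(a)\ge v$ for all $a$ in a set $\mathcal A\subseteq A$. For every real $y$,*

$$f_{t+1}(x+v+y)\ge|\mathcal A|\,\sigma^{N_t-1}\,\mathbb P(\gamma\xi^1\ge y)^n\,f_t(x).$$

*Proof.* For each $a\in\mathcal A$ fix one outcome with profile $a$. Consider the event that this outcome has $W\ge x$ and all other outcomes have $L_t\le W\le\bar L_t$. These events are disjoint, and each has probability at least $\sigma^{N_t-1}f_t(x)$.

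On such an event, all other worths lie between $L_t$ and $\bar L_t+1$. The worth of the fixed outcome exceeds $\bar L_t+1+\kappa(\bar L_t+1-L_t)$ in every coordinate. The speaker, if any, picks it after $a$, and by unanimity $a$ is played. Hence $X_t\ge x+v$. Adding the independent shock gives the claim. ∎

The next lemma is the core of the proof. It says that the marginal value of a longer horizon is efficient.

**Lemma 5.** *Take any sequence $H\to\infty$, with a regular calendar for each $H$. Along a subsequence, $L_{\lceil\tau H\rceil}/H$ converges to some $\ell(\tau)$ for every $\tau\in(0,1]$. For almost every $\tau$, we have $\ell'(\tau)+2\varepsilon\ge d$, and no $z\in\mathcal F$ satisfies $z\ge\ell'(\tau)+2\varepsilon$.*

*Proof.* Monotonicity, (1) and Helly's selection theorem give the limit, with $\ell(\tau)-\tau(d-2\varepsilon)$ nondecreasing. This proves the first inequality.

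Put $b_t=\|L_{t+1}-L_t\|_\infty+r_t$. Monotonicity, (1) and regularity give $\sum_{t\le H}b_t\le CH$. Along a further subsequence, the measures that put mass $b_t/H$ at $t/H$ converge weakly to a finite measure $\chi$. By the Lebesgue differentiation theorem, almost every $\tau\in(0,1)$ has three properties:

- $\ell$ is differentiable at $\tau$;
- for some $c>0$, $\chi[\tau,\tau+w]<cw$ for all small $w>0$;
- the atoms of $\chi$ in $[\tau,\tau+w]$ have total mass $o(w)$.

Fix such a $\tau$, and suppose that some $z\in\mathcal F$ satisfies $z\ge\ell'(\tau)+2\varepsilon$. In particular $\ell'(\tau)\le1$. Put

$$y=2c+3,\qquad p=\sigma^N\,\mathbb P(\gamma\xi^1\ge y+1)^n.$$

By Assumption 1, $p>0$. Choose $\lambda\in(0,1/4)$ so small that

$$p^{2\lambda}(4/3)^{(1-2\lambda)/B}>1.\tag{4}$$

Next choose $w>0$ small, and set $s=\lceil\tau H\rceil$, $T=\lfloor wH\rfloor$ and $R=\lfloor\lambda wH\rfloor$. For large $H$ and all $s\le t\le s+T$,

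$$L_t\le L_s+(t-s)\ell'(\tau)+R/3,\qquad b_t\le R/3,\qquad\sum_{j=s}^{s+2R-1}b_j\le2cR.\tag{5}$$

The first bound follows from differentiability and convergence on a fine finite grid, with monotonicity controlling the points in between. The second holds because its failure along a subsequence would give $\chi$ an atom of mass at least $\lambda w/3$ in $[\tau,\tau+w]$. The third follows from $\chi[\tau,\tau+2\lambda w]<2c\lambda w$.

*Step 1: acquiring a lead.* Let $S(t)=\sum_{s\le j<t}b_j$, and let $t_0$ maximize $S(t)-2c(t-s)$ over $s\le t\le s+2R$. The maximum is nonnegative, so (5) gives $t_0\le s+R$. For $t_0\le t<s+2R$, maximality gives

$$L_t+r_t\le L_{t_0}+S(t+1)-S(t_0)\le L_{t_0}+2c(t+1-t_0).$$

So $x_t=L_{t_0}+y(t+1-t_0)$ is clear at each of these dates.

By Lemma 2 and the choice of $\gamma_0$, $\mathbb P(X_{t_0-1}\ge L_{t_0}-\varepsilon)\ge\sigma$. Hence $f_{t_0}(x_{t_0})\ge p$. Applying Lemma 4 repeatedly with $v=0$ yields

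$$f_{s+2R}(x_{s+2R})\ge p^{2R+1}.$$

Since $L_{t_0}\ge L_s-2cR$, we also have

$$x_{s+2R}\ge L_s+3R\ge L_s+2R\ell'(\tau)+R.$$

*Step 2: multiplying.* By Lemma 1, choose profiles $a_t$ for $t\ge s+2R$ whose cumulative payoffs fall short of the corresponding multiple of $z$ by at most $|A|$. In every $B$-th period set $x_{t+1}=x_t-\varepsilon$. In the other periods set $x_{t+1}=x_t+u(a_t)-\varepsilon$. For $t\le s+T$ and large $H$, (5) gives

$$x_t\ge x_{s+2R}+(t-s-2R)(z-2\varepsilon)-|A|\ge L_t+\tfrac23R-|A|\ge L_t+r_t .$$

Thus every $x_t$ is clear.

Apply Lemma 4 with $-\varepsilon$ in place of $y$, noting that $\mathbb P(\gamma\xi^1\ge-\varepsilon)^n\ge\sigma$. In every $B$-th period use two profiles and $v=0$, which gives a factor $2\sigma^{N_t}$. In the other periods use $\{a_t\}$, which gives $\sigma^{N_t}$. By regularity and $\beta K\le1$, the $N_t$ sum to at most $2|A|(T-2R)+o(H)$ over these periods. Therefore

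$$f_{s+T}(x_{s+T})\ge p^{2R+1}(4/3)^{(T-2R)/B}e^{-o(H)} .$$

By (4), the right side tends to infinity. This is impossible for a probability. ∎

**Proof of part 1.** Let $\mathcal D^+=\mathcal D+\mathbb R^n_+$, a closed convex set. I first show that if $x\ge d$ and $x\notin\mathcal D^+$, then some $z\in\mathcal F$ satisfies $z\ge x$.

In that case all $g^i$ are positive, since otherwise $d\in\mathcal D$. Moreover $\sum_i(x^i-d^i)/g^i<1$, so $x$ lies below a point of $\mathcal D$. That point lies below a convex combination of the feasible vectors that define the $g^i$.

Lemma 5 thus gives $\ell'(\tau)+2\varepsilon\in\mathcal D^+$ almost everywhere. By (1), $\ell(0+)=0$, and monotonicity gives $\ell(1)\ge\int_0^1\ell'$. So $\ell(1)+2\varepsilon\in\mathcal D^+$.

Every sequence of regular calendars has a subsequence with this property. Hence $L_H/H+3\varepsilon\in\mathcal D^+$ for all large $H$ and all regular calendars.

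By Lemma 2, $W_{H+1}\ge L_{H+1}\ge L_H-1$ with probability at least $1-\varepsilon$. Here $W_{H+1}$ is $V_H$ plus one shock. Together with (1) and the probability of regularity, this gives $U_H+5\varepsilon\in\mathcal D^+$ with probability at least $1-3\varepsilon$ for large $H$.

**Proof of part 2.** If $V_H/H\to v$ in probability, then $\bar L_t/t\to v$ in probability over calendars. By (1),

$$H^{-2}\sum_{t\le H}\|\bar L_t-tv\|_\infty\to0$$

in mean. Choose regular calendars along which this quantity tends to zero. Since $\sum_{t\le H}\Delta_t\le C_1H$, the same holds with $L_t$ in place of $\bar L_t$. Hence $\ell(\tau)=\tau v$ on $(0,1)$, and Lemma 5 gives the claim. ∎

### A.4. Proof of Theorem 2

For part 2, argue by induction on $t$. If the stage solution is played in all later periods, then the worths in period $t$ differ from $u(a)$ plus a common vector by at most $\gamma t<\delta/2$. No choice changes.

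For part 1, I reuse the notation with new meanings. Let $X_t$ be the equilibrium value with $t$ periods left, and put

$$F^i_t(x)=\mathbb P(X^i_t<x),\qquad f_t(x)=\mathbb P(X_t\ge x).$$

For $t\ge1$, $F^i_t$ is continuous because $\nu$ is nonatomic.

**Lemma 6.** *There is $c_0>0$, depending only on $\nu$ and $M$, with the following property. For each $\lambda\in(0,1)$ and all large $t$, uniformly in $x$ and $\gamma$,*

$$f_t(x+c_0\lambda\gamma t)\ge\tfrac12e^{-2\lambda t}\big(f_t(x)-2^{1-t}\big).$$

*Proof.* Let $N=M^2$. Fix one of the $N^t$ paths $\omega$. Let $\xi$ list the $2t$ shocks on it, and let $S_\omega(\xi)$ be its total payoff.

The values of the subgames that branch off $\omega$ do not depend on $\xi$. The path is the equilibrium path exactly when each mover on it prefers the rest of $\omega$ to these values. The conditional probability $G_\omega(\xi)$ of this event is therefore nondecreasing in $\xi$, and

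$$f_t(x)=\sum_\omega\mathbb E\big[G_\omega(\xi)\mathbf 1\{S_\omega(\xi)\ge x\}\big].\tag{6}$$

Choose $y_0<y_1$ with $\nu(y_0,1]=(4N)^{-2}$ and $p_0=\nu(y_1,1]>0$. Call $\xi$ *ordinary* if at least half of each firm's shocks are at most $y_0$. The other vectors contribute at most $2N^t2^t(4N)^{-t}=2^{1-t}$ to (6).

Obtain $\xi'$ by replacing each entry of $\xi$, independently with probability $\lambda$, by the larger of itself and a fresh draw from $\nu$. The law of each new entry is at most $(1+\lambda)\nu$. So the law of $\xi'$ is at most $e^{2\lambda t}$ times that of $\xi$.

Suppose $\xi$ is ordinary and $t$ is large. With conditional probability at least $1/2$, each firm has at least $\lambda p_0t/4$ entries that move from at most $y_0$ to above $y_1$. On this event,

$$S_\omega(\xi')\ge S_\omega(\xi)+c_0\lambda\gamma t,\qquad c_0=p_0(y_1-y_0)/4 .$$

Also $G_\omega(\xi')\ge G_\omega(\xi)$. Evaluating the sum in (6) at $\xi'$ and at $x+c_0\lambda\gamma t$ proves the claim. ∎

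**Constants.** By uniform continuity there is $\varrho>0$ with the following property for large $M$. Each action in $[0,1]$ has $m=\lceil\varrho M\rceil$ nearby grid points, and replacing both actions by nearby ones changes payoffs by at most $\varepsilon$.

Let $p=2/m$ and $\psi(r)=1-(1-r)^M$. As $M\to\infty$, $\psi(p)\to1-e^{-2/\varrho}<1$. So for large $M$,

$$\psi(r)^m\le Mr\,\psi(p)^{m-1}\le r/2\qquad(0\le r\le p).\tag{7}$$

For $t\ge1$, choose $q_t$ with $F^1_t(q^1_t)=p$ and $F^2_t(q^2_t)^M=p$. Set

$$L^i_t=\max_{1\le r\le t}\big[q^i_r+(t-r)(d^i-2\varepsilon)\big].$$

*Step 1: the floor.* Each firm has $m$ actions that guarantee it $d^i-2\varepsilon$, shock included. Every action guarantees $-\varepsilon$. By independence of the subgames,

$$F^1_{t+1}(x+d^1-2\varepsilon)\le\psi\big(F^1_t(x)\big)^m,$$

$$F^2_{t+1}(x+d^2-2\varepsilon)\le\psi\big(F^2_t(x)^m\big),\qquad F^2_{t+1}(x-\varepsilon)\le\psi\big(F^2_t(x)^M\big).$$

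For firm 1, iterate the first bound from $q^1_r$. For firm 2, use the third bound once and then iterate the second. By (7), for $j\ge1$ and both firms,

$$F^i_{r+j}\big(q^i_r+j(d^i-2\varepsilon)-1\big)\le2^{1-j}M .$$

Hence there is $J$, depending only on $M$ and $\varepsilon$, such that

$$f_{t+J}(L_t-J-1)\ge1-\varepsilon\qquad\text{for all }t\ge1.\tag{8}$$

*Step 2: growth above the floor.* Let $t\ge2$ and $a\in[0,1]^2$. I claim that

$$x'=x+u(a)-2\varepsilon\ge L_t+3\quad\Longrightarrow\quad f_t(x')\ge4f_{t-1}(x).\tag{9}$$

Take one of the $m^2$ grid profiles $b$ near $a$, and consider three independent events.

- The worth of $b$ is at least $x'$. This has probability at least $f_{t-1}(x)$.
- Every other reply of firm 2 to $b_1$ gives firm 2 less than $x'^2$. Since $x'^2\ge q^2_{t-1}+2$, this has probability at least $F^2_{t-1}(q^2_{t-1})^{M-1}\ge p$.
- Every other action of firm 1 gives it less than $x'^1$. This has probability at least $F^1_t(x'^1)\ge p$.

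On their intersection, $b$ is played and $X_t\ge x'$. These intersections are disjoint for different $b$, and $m^2p^2=4$. This proves (9).

*Step 3: the floor must rise quickly.* If some $g^i=0$, then $d\in\mathcal D$, and the theorem follows from (8) and $L_t\ge t(d-2\varepsilon)-2$. Otherwise let

$$c^i_t=\frac{L^i_t-t(d^i-2\varepsilon)}{g^i},\qquad c_t=c^1_t+c^2_t,\qquad T=H-J .$$

Each $c^i_t$ is nondecreasing and at least $-2/g^i$. Since $H\ge\gamma H\ge C$, we may take $H$ large. I claim that $c_T\ge(1-\varepsilon)T$.

Suppose not, and let $s$ maximize $c_t-t$ over $\varepsilon T/3\le t\le T$. Comparing with the left endpoint, and using $c_s\le c_T$, gives $s\le(1-\varepsilon/2)T$ for large $H$. Also $c_t-c_s\le t-s$ for $s\le t\le T$.

Join the points $(c^i_t-c^i_s)_{i=1,2}$ in order by line segments, and continue the resulting monotone curve by a horizontal ray. Let $w_t$ be the point on this curve whose coordinates sum to $t-s$. Then $w^i_t\ge c^i_t-c^i_s$, and $w_t-w_{t-1}$ is a probability vector. The vectors

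$$v_t=\big(d^i+g^i(w^i_t-w^i_{t-1})\big)_{i=1,2}$$

therefore lie in $\mathcal D$ and satisfy $\sum_{s<r\le t}(v_r-2\varepsilon)\ge L_t-L_s$.

By Carathéodory's theorem, there is a set of at most six profiles such that every point of $\mathcal D$ lies below a convex combination of their payoffs. Lemma 1 then gives profiles $a_r$ with

$$x_t:=L_s+9+\sum_{s<r\le t}\big(u(a_r)-2\varepsilon\big)\ge L_t+3\qquad(s\le t\le T).$$

The vector $x_{s+J}$ exceeds $L_s-J-1$ by at most $2J+10$ in each coordinate. Apply Lemma 6 with $\lambda=\varepsilon/10$. Since $s\ge\varepsilon T/3$, the lead $c_0\lambda\gamma(s+J)$ exceeds $2J+10$ once $C$ is large. By (8),

$$f_{s+J}(x_{s+J})\ge\tfrac18e^{-\varepsilon T/5}.$$

Iterating (9) up to $T$ gives

$$f_T(x_T)\ge\tfrac18\,4^{\varepsilon T/2-J}e^{-\varepsilon T/5}>1$$

for large $H$. This contradiction proves the claim.

The claim and the lower bounds on $c^i_T$ give $L_T/T\ge v-3\varepsilon-O(1/H)$ for some $v\in\mathcal D$. By (8), $V_H\ge L_T-J-1$ with probability at least $1-\varepsilon$. Finally, $U_H\ge V_H/H-\gamma$ and $\gamma\le\varepsilon$. On this event, $U_H\ge v-5\varepsilon$ once $C$ is large. ∎
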